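# A Sharp Growth Condition in the Regularization Method for Stochastic Mathematical Programs with Complementarity Constraints and Convex Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Fukushima (2005) proposed a regularization method for stochastic mathematical programs with complementarity constraints and finitely many scenarios. They showed that its accumulation points are S-stationary if certain dual variables $t^k$ are bounded and the ordinary constraints satisfy the Mangasarian-Fromovitz constraint qualification. Under the same qualification, we determine how far boundedness can be relaxed. Let $\epsilon_k$ be the regularization parameter. If the ordinary constraints are convex with locally Lipschitz gradients, then $\|t^k\|=o(\epsilon_k^{-1/3})$ yields a feasible M-stationary limit. If the objective is also convex, this condition is necessary and sufficient for S-stationarity, and it forces the dual variables to converge to the multiplier of least norm. For a convex objective and affine constraints, $t^k$ is bounded, of exact order $\epsilon_k^{-1/3}$, or of exact order $\epsilon_k^{-1}$, according as the limit is S-stationary, feasible but not S-stationary, or infeasible. Examples show that the exponent is optimal and that convexity cannot be omitted.

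**Key Words.** stochastic mathematical program with equilibrium constraints, regularization, S-stationarity, growth of multipliers.

**AMS Subject classification.** 90C30, 90C33, 90C15

## 1 Introduction

A mathematical program with equilibrium constraints (MPEC) is an optimization problem in which some variables must solve a complementarity system [12]. If this system has random data and the decisions precede the observation, one obtains the here-and-now stochastic MPEC of [10, 11]. With $L$ scenarios it reads

$$\begin{array}{ll}\text{minimize} & f(x,y)+\sum_{\ell=1}^L p_\ell d^Tz_\ell\\ \text{subject to} & g(x,y)\le0,\quad h(x,y)=0,\\ & 0\le y\perp N_\ell x+M_\ell y+q_\ell+z_\ell\ge0,\\ & z_\ell\ge0,\quad \ell=1,\cdots,L.\end{array}\tag{1.1}$$

Here $f,g,h$ are continuously differentiable on $\Re^{n+m}$, the probabilities $p_\ell$ are positive, and the positive vector $d\in\Re^m$ prices the recourse variables $z_\ell$. We call $g\le0$, $h=0$, $y\ge0$ the *ordinary constraints*. They are *convex* if the components of $g$ are convex and $h$ is affine.

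Lin and Fukushima [11] eliminate the recourse variables by duality and regularize the dual problems with a parameter $\epsilon_k\downarrow0$. Their main result [11, Theorem 3.2] concerns stationary points of the resulting smooth problems. An accumulation point is S-stationary if the ordinary constraints satisfy the Mangasarian-Fromovitz constraint qualification (MFCQ) there, and if the regularized recourse values and the dual variables $t^k$ of the complementarity equations are bounded.

Boundedness is also the dividing line in later work. For augmented Lagrangian methods, Izmailov, Solodov and Uskov [9] obtain S-stationarity from a bounded dual sequence and only C-stationarity otherwise, under the MPEC linear independence constraint qualification (MPEC-LICQ). Andreani, Secchin and Silva [2] weaken the qualification in the bounded case. In the unbounded case they reach M-stationarity using MPEC-LICQ and second-order conditions. Related analyses [8, 17] pass to S-stationarity by adding upper level strict complementarity. The recent methods [4, 13] reach B-stationary points by means of combinatorial steps, under MPEC-LICQ or MPEC-MFCQ.

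In this paper we keep the method of [11] and use neither an MPEC-type constraint qualification nor second-order information. We assume only a local error bound for the ordinary constraints, which follows from the MFCQ. For locally Lipschitz $\nabla g$, our results are as follows.

- If the ordinary constraints are convex, then $\|t^k\|=o(\epsilon_k^{-1/3})$ implies that the limit is feasible and M-stationary. If $f$ is convex too, this condition is equivalent to S-stationarity and to convergence of the dual variables to the least-norm multiplier (Theorem 3.2).
- If $g$ and $h$ are affine and the limit is feasible, then $\|t^k\|=O(\epsilon_k^{-1/3})$ holds automatically. If moreover $f$ is convex, the limit is S-stationary unless it has two strictly negative multipliers at a degenerate index (Theorem 3.3). Nothing is assumed about $t^k$ here.

Theorem 3.2 in fact gives the exact threshold for every modulus of continuity of $\nabla g$. For arbitrary nonconvex data, Theorem 3.1 contains the theorem of [11], and Example 3.1 shows that no unbounded rate in $\epsilon_k$ can replace boundedness.

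Problem (1.1) and its regularizations are in general nonconvex even for convex data. The method can therefore still converge to a point that is not S-stationary, and for convex data our results tell exactly when it does. To our knowledge, this characterization has not appeared in the literature.

We write $w[i]$ for the $i$th entry of a vector $w$, and put $w_+=\max(w,0)$ and $w_-=\max(-w,0)$. The symbol $\nabla g$ denotes the transposed Jacobian, and $u\perp w$ means $u^Tw=0$. For positive sequences, $\alpha_k\asymp\beta_k$ means $\alpha_k=O(\beta_k)$ and $\beta_k=O(\alpha_k)$.

## 2 Preliminaries and Regularization Method

Put $v=(x,y)$, $E=(O\ \ I)$ and $W_\ell=(N_\ell\ \ M_\ell)$, so that $y=Ev$, and let $w_\ell(v)=W_\ell v+q_\ell$. Let $\mathcal X$ be the set defined by the ordinary constraints. For $v\in\mathcal X$, let

$$\mathcal N(v)=\{\nabla g(v)a+\nabla h(v)b-E^Tc\mid 0\le a\perp g(v),\ 0\le c\perp y\}.$$

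Given $v^*\in\mathcal X$, set $z_\ell^*=w_\ell(v^*)_-$ and $s_\ell^*=w_\ell(v^*)_+$. We call $v^*$ *feasible* if $(v^*,z_1^*,\cdots,z_L^*)$ is feasible to (1.1), that is, if $y^*\perp s_\ell^*$ for all $\ell$. The set of degenerate pairs is

$$\mathcal I^*=\{(\ell,i)\mid y^*[i]=s_\ell^*[i]=0\}.$$

**Definition 2.1** A feasible point $v^*$ is *weakly stationary* if there are multipliers $a,b,\beta_\ell,\gamma_\ell$ such that

$$\nabla f(v^*)+\nabla g(v^*)a+\nabla h(v^*)b-\sum_\ell(E^T\beta_\ell+W_\ell^T\gamma_\ell)=0,\tag{2.1}$$

$$0\le a\perp g(v^*),\qquad 0\le p_\ell d-\gamma_\ell\perp z_\ell^*,\tag{2.2}$$

$$y^*[i]>0\Rightarrow\beta_\ell[i]=0,\qquad s_\ell^*[i]>0\Rightarrow\gamma_\ell[i]=0.\tag{2.3}$$

It is *M-stationary* if the multipliers can be chosen so that, for each $(\ell,i)\in\mathcal I^*$, the numbers $\beta_\ell[i]$ and $\gamma_\ell[i]$ are both positive or have product zero. It is *S-stationary* if they can be chosen both nonnegative for each such pair.

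These are the usual notions [16]. In particular, S-stationarity is [11, Definition 2.2] after elimination of the multipliers for $z_\ell\ge0$ and for the copies of $y$.

For $\epsilon>0$, the regularized recourse function of [11] is

$$Q_\ell^\epsilon(v)=\max\Big\{-(u+ty)^Tw_\ell(v)-\frac\epsilon2(t^2+\|u\|^2)\ \Big|\ u+ty\le d,\ u\ge0,\ t\le0\Big\},\tag{2.4}$$

and the regularized problem is

$$\text{minimize}\quad f(v)+\sum_\ell p_\ell Q_\ell^\epsilon(v)\qquad\text{subject to}\quad v\in\mathcal X.\tag{2.5}$$

Let $(u_\ell,t_\ell)$ be the unique maximizer in (2.4). We put $\tau_\ell=-t_\ell\ge0$, $t=(t_1,\cdots,t_L)$ and $\lambda=(u_\ell,\tau_\ell)_{\ell=1}^L$. For vectors like $\lambda$ we use

$$\langle\lambda,\lambda'\rangle=\sum_\ell p_\ell(u_\ell^Tu_\ell'+\tau_\ell\tau_\ell'),\qquad|\lambda|=\langle\lambda,\lambda\rangle^{1/2}.$$

**Lemma 2.1** *Let $y\ge0$ and $\epsilon>0$, and put $z_\ell=w_\ell(v)_--\epsilon u_\ell$ and $s_\ell=w_\ell(v)+z_\ell$. Then*

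$$(s_\ell)_+=w_\ell(v)_+,\quad(s_\ell)_-=\epsilon u_\ell,\quad(y^Ts_\ell)_+=\epsilon\tau_\ell,\quad0\le z_\ell\perp d-u_\ell+\tau_\ell y\ge0.\tag{2.6}$$

*Moreover, $\lambda$ is continuous in $(v,\epsilon)$ on this region, $Q_\ell^\epsilon$ is differentiable at $v$, and*

$$Q_\ell^\epsilon(v)=d^Tz_\ell+\frac\epsilon2(\tau_\ell^2+\|u_\ell\|^2),\qquad\nabla Q_\ell^\epsilon(v)=W_\ell^T(\tau_\ell y-u_\ell)+\tau_\ell E^Ts_\ell.\tag{2.7}$$

*Proof:* We drop the index $\ell$. Let $z$ be any multiplier of the constraint $u+ty\le d$ in (2.4), and let $s=w+z$. The Karush-Kuhn-Tucker (KKT) conditions are the last three relations in (2.6).

If $z[i]>0$, then $u[i]=d[i]+\tau y[i]>0$, so $w[i]<s[i]<0$. If $z[i]=0$, then $s[i]=w[i]$. Hence $s_+=w_+$ and $z=w_--\epsilon u$. In particular, the multiplier is unique.

Quadratic programming duality gives, for all $v$,

$$Q^\epsilon(v)=\min_{z\ge0}\Big\{d^Tz+\frac1{2\epsilon}\|(w(v)+z)_-\|^2+\frac1{2\epsilon}\big(y^T(w(v)+z)\big)_+^2\Big\},$$

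and the minimizers are the multipliers. Since $d>0$, the minimization can locally be restricted to a compact set. For $y\ge0$ the minimizer is unique and therefore continuous in $(v,\epsilon)$, and so is $\lambda$ by (2.6). Substitution and Danskin's theorem [5] give (2.7). ∎

**Remark 2.1** Formula (2.14) in the report version of [11] has $w_\ell(v)$ in place of $s_\ell$. The additional term $\tau_\ell E^Tz_\ell$ in (2.7) arises because the constraints of (2.4) depend on $y$. We use (2.7), and our proofs do not rely on those of [11].

For a feasible point $v^*$, let $\mathcal M^*$ be the polyhedron of all $\lambda$ such that

$$\tau_\ell\ge0,\qquad0\le u_\ell\perp s_\ell^*,\qquad0\le d-u_\ell+\tau_\ell y^*\perp z_\ell^*,\tag{2.8}$$

$$0\in\nabla f(v^*)+\sum_\ell p_\ell\big(W_\ell^T(\tau_\ell y^*-u_\ell)+\tau_\ell E^Ts_\ell^*\big)+\mathcal N(v^*).\tag{2.9}$$

The next two lemmas are standard, and we include their proofs for completeness.

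**Lemma 2.2** *A feasible point $v^*$ is S-stationary if and only if $\mathcal M^*\neq\emptyset$.*

*Proof:* Let $\lambda\in\mathcal M^*$, and let $(a,b,c)$ represent the element of $\mathcal N(v^*)$ in (2.9). Then $\gamma_\ell=p_\ell(u_\ell-\tau_\ell y^*)$ and $\beta_\ell=p_\ell(c-\tau_\ell s_\ell^*)$ satisfy the conditions for S-stationarity. Conversely, given such multipliers, put $u_\ell=\gamma_\ell/p_\ell+\tau_\ell y^*$ and $c=\sum_\ell(\beta_\ell+p_\ell\tau_\ell s_\ell^*)$. These vectors are nonnegative when all $\tau_\ell$ are large, and then (2.8) and (2.9) hold. ∎

We say that the *error bound* holds at $v^*\in\mathcal X$ if, for some $\kappa>0$ and all $v$ near $v^*$,

$$\operatorname{dist}(v,\mathcal X)\le\kappa\big(\|g(v)_+\|_1+\|h(v)\|_1+\|y_-\|_1\big).\tag{2.10}$$

This is true if the ordinary constraints satisfy the MFCQ at $v^*$ [15], and also if $g$ and $h$ are affine [7].

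**Lemma 2.3** *Suppose that the error bound holds at $v^*$. For $v\in\mathcal X$ near $v^*$, every $\eta\in\mathcal N(v)$ has a representation with $\|(a,b,c)\|_\infty\le\kappa\|\eta\|$.*

*Proof:* Fix a direction $e$, and let $v(\theta)$ be a point of $\mathcal X$ nearest to $v+\theta e$. Since $\eta^T(v(\theta)-v)\le o(\theta)$ as $\theta\downarrow0$, we have $\theta\eta^Te\le\|\eta\|\operatorname{dist}(v+\theta e,\mathcal X)+o(\theta)$. By (2.10),

$$\eta^Te\le\kappa\|\eta\|\Big(\sum_{g_j(v)=0}(\nabla g_j(v)^Te)_++\|\nabla h(v)^Te\|_1+\sum_{y[i]=0}(Ee)[i]_-\Big).$$

The right-hand side is the support function of the compact convex set of vectors that have the required representation. Hence $\eta$ lies in this set. ∎

The following is the method of [11], where $r^k=0$.

**Algorithm RA:**

**Step 1:** Take $\epsilon_0>0$ and let $k:=0$.

**Step 2:** Compute $v^k\in\mathcal X$ with a residual

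$$r^k\in\nabla f(v^k)+\sum_\ell p_\ell\nabla Q_\ell^{\epsilon_k}(v^k)+\mathcal N(v^k).\tag{2.11}$$

**Step 3:** Unless a stopping rule applies, pick $\epsilon_{k+1}\in(0,\epsilon_k)$, increase $k$ by one and repeat Step 2.

We assume throughout that $\epsilon_k\to0$ and $\|r^k\|=O(\epsilon_k)$.

## 3 Convergence Analysis

Let $v^*$ be an accumulation point of the generated sequence. We pass to a subsequence with $v^k\to v^*$, and all statements about limits refer to this subsequence. The quantities of Lemma 2.1 at $(v^k,\epsilon_k)$ carry the superscript $k$, and we put $T_k=1+|\lambda^k|$.

A *modulus* is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(\rho)\ge\rho$. We fix one such that, for $v,v'$ near $v^*$,

$$\|\nabla g(v)-\nabla g(v')\|+\|\nabla h(v)-\nabla h(v')\|=O\big(\omega(\|v-v'\|)\big).\tag{3.1}$$

Such a modulus always exists: add $\rho$ to the modulus of continuity of $(\nabla g,\nabla h)$ on a closed ball around $v^*$. For locally Lipschitz gradients we take $\omega(\rho)=\rho$.

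Since $0\le u_\ell^k\le d+\tau_\ell^ky^k$, we have $T_k\asymp1+\|t^k\|$. From (2.6),

$$\epsilon_k\tau_\ell^k\le(y^k)^T(s_\ell^k)_+=O(\epsilon_kT_k),\qquad\|(s_\ell^k)_-\|=O(\epsilon_kT_k).\tag{3.2}$$

The vectors $z_\ell^k$ and $s_\ell^k$ are bounded, so $\nabla Q_\ell^{\epsilon_k}(v^k)=O(T_k)$. Let $(a^k,b^k,c^k)$ represent the element of $\mathcal N(v^k)$ in (2.11). When the error bound holds, we choose these multipliers to be $O(T_k)$, as Lemma 2.3 permits.

We begin with a result that needs no convexity.

**Theorem 3.1** *(i) If $v^*$ is feasible, then $\epsilon_k\|t^k\|\to0$. Otherwise $\|t^k\|\asymp\epsilon_k^{-1}$.*

*(ii) Suppose that $v^*$ is feasible, the error bound holds at $v^*$, and $\|t^k\|\,\omega(\|v^k-v^*\|)\to0$. Then $v^*$ is S-stationary, and every accumulation point of $\{\lambda^k\}$ lies in $\mathcal M^*$.*

*Proof:* We have $(y^k)^T(s_\ell^k)_+\to(y^*)^Ts_\ell^*$, so (i) follows from (3.2).

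In (ii), part (i) gives $z_\ell^k\to z_\ell^*$ and $s_\ell^k\to s_\ell^*$. Let $\delta_k=T_k\omega(\|v^k-v^*\|)$, so that $\delta_k\to0$. By (3.2) and feasibility, $\epsilon_k\tau_\ell^k=O(\|v^k-v^*\|)$. Since $s_\ell^k=w_\ell(v^k)_+-\epsilon_ku_\ell^k$, it follows that $\tau_\ell^k\|s_\ell^k-s_\ell^*\|=O(\delta_k)$. Define

$$\tilde u_\ell^k[i]=\begin{cases}d[i]+\tau_\ell^ky^*[i]&\text{if }z_\ell^*[i]>0,\\ \min(u_\ell^k[i],\ d[i]+\tau_\ell^ky^*[i])&\text{otherwise.}\end{cases}$$

For large $k$, (2.6) shows that $\tilde\lambda^k=(\tilde u_\ell^k,\tau_\ell^k)_\ell$ satisfies (2.8) and that $|\tilde\lambda^k-\lambda^k|=O(\delta_k)$. Also, $a^k\perp g(v^*)$ and $c^k\perp y^*$.

Let $\tilde r^k$ be the element of the right-hand side of (2.9) formed with $\tilde\lambda^k$ and $(a^k,b^k,c^k)$. Comparison with (2.11) gives

$$\tilde r^k=r^k+\nabla f(v^*)-\nabla f(v^k)+O(\delta_k)\to0.$$

Consider the pairs $(\lambda,r)$ such that $\lambda$ satisfies (2.8) and $r$ belongs to the right-hand side of (2.9). They form a polyhedron, so this set and its projection on $r$ are closed. Both assertions now follow from Lemma 2.2. ∎

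If $\{t^k\}$ is bounded and the MFCQ holds, then (i) gives feasibility and (ii) applies. This recovers [11, Theorem 3.2] without a separate assumption on the recourse values.

We next prepare for the main theorem. Regard $y[i]$, $z_\ell[i]$ and $s_\ell[i]=(w_\ell(v)+z_\ell)[i]$ as affine functions of $X=(v,z_1,\cdots,z_L)$, and let $\Phi(X)$ be the objective of (1.1). If $v^*$ is feasible, then $X^k\to X^*=(v^*,z_1^*,\cdots,z_L^*)$. We list scalar functions $G_j$ with weights $\mu_j^k\ge0$, reading vectors componentwise:

| Type | Functions $G_j$ | Weights $\mu_j^k$ |
|---|---|---|
| 1 | $g,\ h,\ -h,\ -y$ | $a^k,\ b^k_+,\ b^k_-,\ c^k$ |
| 2 | $-z_\ell$ | $p_\ell(d-u_\ell^k+\tau_\ell^ky^k)$ |
| 3 | $-s_\ell$ | $p_\ell u_\ell^k$ |
| 4 | $y[i]$ | $\sum_\ell p_\ell\tau_\ell^ks_\ell^k[i]_+$ |
| 5 | $s_\ell[i]$ | $p_\ell\tau_\ell^ky^k[i]$ |

By (2.7), (2.11) and (3.2),

$$\nabla\Phi(X^k)+\sum_j\mu_j^k\nabla G_j(X^k)=O(\epsilon_kT_k^2),\qquad\sum_j\mu_j^kG_j(X^k)_+=O(\epsilon_kT_k^2).\tag{3.3}$$

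Indeed, the $z$-components of the first expression vanish, and its $v$-component is $r^k+\sum_\ell p_\ell\tau_\ell^kE^T(s_\ell^k)_-$. If $v^*$ is feasible and $G_j$ is of type 1, 2 or 3 with $G_j(X^*)\neq0$, then $\mu_j^k=0$ for large $k$.

Suppose that $v^*$ is feasible and that $\mu^*\ge0$ satisfies

$$\nabla\Phi(X^*)+\sum_j\mu_j^*\nabla G_j(X^*)=0,\qquad\mu_j^*G_j(X^*)=0\quad\text{for all }j.\tag{3.4}$$

Write $\mu^*(G)$ for the weight of the function $G$. Then (2.1)–(2.3) hold with

$$\gamma_\ell[i]=\mu^*(-s_\ell[i])-\mu^*(s_\ell[i]),\qquad\sum_\ell\beta_\ell[i]=\mu^*(-y[i])-\mu^*(y[i]).\tag{3.5}$$

The last sum may be split arbitrarily when $y^*[i]=0$, and all its terms are taken to be zero otherwise.

The first lemma compares $X^k$ with $X^*$. Write $\Delta v=v^k-v^*$, and similarly for the other variables, and put

$$D_k=\nabla\Phi(X^*)^T\Delta X,\qquad\sigma_k=(\nabla f(v^k)-\nabla f(v^*))^T\Delta v,\qquad\Pi_k=\sum_{(\ell,i)\in\mathcal I^*}p_\ell\tau_\ell^ky^k[i]s_\ell^k[i]_+.$$

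By (3.2), $0\le\Pi_k=O(\epsilon_kT_k^2)$.

**Lemma 3.1** *Let the ordinary constraints be convex and let $v^*$ be feasible. Then*

$$D_k+\sigma_k\le-\epsilon_k|\lambda^k|^2-\Pi_k+o(\epsilon_kT_k^2).\tag{3.6}$$

*Moreover, for each $\lambda^*\in\mathcal M^*$,*

$$D_k\ge-\epsilon_k\langle\lambda^*,\lambda^k\rangle-o(\epsilon_kT_k).\tag{3.7}$$

*Proof:* We fix $\ell$ and drop the indices $k$ and $\ell$. If $y^*[i]>0$, then $\Delta s[i]=O(\epsilon T)$ by (3.2). If $s^*[i]>0$, then $\Delta y[i]=O(\epsilon T)$. In both cases $\Delta y[i]\Delta s[i]=o(\epsilon T)$, because the other factor tends to zero. For the remaining indices, $y[i]s[i]_-=o(\epsilon T)$. Therefore

$$\Delta y^T\Delta s=\sum_{i:\,(\ell,i)\in\mathcal I^*}y[i]s[i]_++o(\epsilon T).\tag{3.8}$$

Since $y^*\perp s^*$, we also have

$$y^Ts=y^T\Delta s+s^T\Delta y-\Delta y^T\Delta s=(y^*)^T\Delta s+(s^*)^T\Delta y+\Delta y^T\Delta s.\tag{3.9}$$

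By (2.6), $(d-u+\tau y)^T\Delta z\le0$, $u^T\Delta s\le-\epsilon\|u\|^2$ and $\tau y^Ts=\epsilon\tau^2$. Using $\Delta z=\Delta s-W\Delta v$ and the first identity in (3.9), we get

$$d^T\Delta z\le(u-\tau y)^T(\Delta s-W\Delta v)\le\nabla Q^\epsilon(v)^T\Delta v-\epsilon(\|u\|^2+\tau^2)-\tau\Delta y^T\Delta s.$$

Multiply by $p_\ell$, sum over $\ell$, and insert (2.11) and (3.8). Convexity gives $\eta^T\Delta v\ge0$ for $\eta\in\mathcal N(v^k)$, and $r^T\Delta v=o(\epsilon)$. This proves (3.6).

By (2.8) and (2.6), $(d-u^*+\tau^*y^*)^T\Delta z\ge0$, $(u^*)^T\Delta s\ge-\epsilon(u^*)^Tu$ and $y^Ts\le\epsilon\tau$. The second identity in (3.9) then gives

$$d^T\Delta z\ge\big(W^T(\tau^*y^*-u^*)+\tau^*E^Ts^*\big)^T\Delta v-\epsilon\big((u^*)^Tu+\tau^*\tau\big)+\tau^*\Delta y^T\Delta s.$$

Sum as before, and use (2.9), (3.8) and the inequality $\eta^T\Delta v\le0$ for $\eta\in\mathcal N(v^*)$. This proves (3.7). ∎

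The second lemma produces multipliers without a constraint qualification. Its hypothesis is a quantitative form of the approximate complementarity used in [1]. The proof combines a Carathéodory-type reduction, as in [14], with the classical gradient estimate for nonnegative functions [6].

**Lemma 3.2** *Let $G_j$ be finitely many convex functions that vanish at $X^*$ and whose gradients have modulus of continuity $O(\omega)$ near $X^*$. Let $X^k\to X^*$ and $\mu^k\ge0$ satisfy $\sum_j\mu_j^k\nabla G_j(X^k)\to\xi$. Suppose that, for some numbers $T_k\ge1$ and $\rho_k>0$,*

$$\|\mu^k\|=O(T_k),\qquad\sum_j\mu_j^kG_j(X^k)_+=O(\rho_k),\qquad T_k\omega(\rho_k)\to0.$$

*Then there is $\mu^*\ge0$ such that $\sum_j\mu_j^*\nabla G_j(X^*)=\xi$ and, along a subsequence, $\mu^*\le(1+o(1))\mu^k$.*

*Proof:* Call $\nu\ge0$ a null vector if $\sum_j\nu_j\nabla G_j(X^*)=0$. If a nonzero null vector is supported in the support of $\mu^k$, subtract the largest multiple of it that preserves nonnegativity. This reduces the support. After finitely many steps we obtain $\mu^k=\hat\mu^k+\nu^k$, where $\nu^k$ is a null vector, $\hat\mu^k\ge0$, and the support of $\hat\mu^k$ carries no nonzero null vector. We pass to a subsequence on which this support is constant.

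The convex function $\Psi_k=\sum_j\nu_j^kG_j$ has zero value and zero gradient at $X^*$, so it is nonnegative. Hence there is a constant $C$ such that, for all large $k$, all unit vectors $e$ and all small $\rho>0$,

$$0\le\Psi_k(X^k-\rho e)\le C\rho_k-\rho\nabla\Psi_k(X^k)^Te+CT_k\rho\,\omega(\rho).$$

Since $\rho_k\to0$, we may take $\rho=K\rho_k$ for any fixed positive integer $K$. Subadditivity gives

$$\|\nabla\Psi_k(X^k)\|\le C/K+CKT_k\omega(\rho_k).$$

Letting first $k\to\infty$ and then $K\to\infty$, we find $\nabla\Psi_k(X^k)\to0$. Thus $\sum_j\hat\mu_j^k\nabla G_j(X^k)\to\xi$.

If $\{\hat\mu^k\}$ were unbounded, normalization would produce a nonzero null vector on its support. So a subsequence converges to some $\mu^*\ge0$ with $\sum_j\mu_j^*\nabla G_j(X^*)=\xi$. Along it, $\mu^*\le(1+o(1))\hat\mu^k\le(1+o(1))\mu^k$. ∎

We now come to the main result.

**Theorem 3.2** *Suppose that the ordinary constraints are convex and that the error bound holds at $v^*$. Consider the growth condition*

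$$\liminf_{k\to\infty}\ \|t^k\|\,\omega\big(\epsilon_k\|t^k\|^2\big)=0.\tag{3.10}$$

*(I) If (3.10) holds, then $v^*$ is feasible and M-stationary.*

*(II) If $f$ is also convex, then the following statements are equivalent:*

*(a) Condition (3.10) holds.*

*(b) The point $v^*$ is feasible and S-stationary.*

*(c) The point $v^*$ is feasible, $\mathcal M^*\neq\emptyset$, and $\lambda^k$ converges to the element $\bar\lambda$ of $\mathcal M^*$ of least norm $|\cdot|$.*

*(d) The sequence $\{t^k\}$ is bounded.*

*When they hold,*

$$f(v^k)+\sum_\ell p_\ell Q_\ell^{\epsilon_k}(v^k)=\Phi(X^*)-\frac{\epsilon_k}2|\bar\lambda|^2+o(\epsilon_k).\tag{3.11}$$

For locally Lipschitz $\nabla g$, condition (3.10) reads $\liminf\epsilon_k^{1/3}\|t^k\|=0$. If $\nabla g$ is locally Hölder continuous with exponent $\delta\in(0,1]$, the choice $\omega(\rho)=\rho+\rho^\delta$ replaces $1/3$ by $\delta/(1+2\delta)$.

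*Proof:* Assume (3.10) and pass to a subsequence that realizes the lower limit. If $\{t^k\}$ has a bounded subsequence, then Theorem 3.1 shows that $v^*$ is feasible and S-stationary, and hence M-stationary. To prove (I) and (a)$\Rightarrow$(b), we may therefore suppose that $\|t^k\|\to\infty$. Then $T_k\asymp\|t^k\|$, and the properties of $\omega$ give

$$T_k\to\infty,\qquad T_k\omega(\epsilon_kT_k^2)\to0,\qquad\epsilon_kT_k^3\to0.\tag{3.12}$$

In particular, $v^*$ is feasible by Theorem 3.1(i).

We first construct multipliers. Along a further subsequence, each $T_ky^k[i]$ either tends to zero or stays away from zero. Let $\mathcal J$ be the set of indices of the first kind.

- For $i\in\mathcal J$, we have $y^*[i]=0$, and the weights of type 5 with index $i$ tend to zero.
- For $i\notin\mathcal J$, (3.2) gives $T_ks_\ell^k[i]_+=O(\epsilon_kT_k^3)\to0$ for all $\ell$. Hence $s_\ell^*[i]=0$, and the weight of type 4 with index $i$ tends to zero.

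Delete from the list the functions whose weights were just shown to tend to zero. Delete also the functions of types 1–3 that do not vanish at $X^*$. All remaining functions are convex and vanish at $X^*$. By (3.3) and (3.12), Lemma 3.2 applies to them with $\xi=-\nabla\Phi(X^*)$ and $\rho_k=\epsilon_kT_k^2$. Giving weight zero to the deleted functions, we obtain $\mu^*\ge0$ that satisfies (3.4) and, along a subsequence,

$$\mu^*\le(1+o(1))\mu^k.\tag{3.13}$$

We next prove (I), using the multipliers (3.5). If $i\notin\mathcal J$, then $y^k[i]>0$ and $c^k[i]=0$. By (3.13), we may take $\beta_\ell[i]=0$ for all $\ell$.

If $i\in\mathcal J$, then all $\gamma_\ell[i]$ are nonnegative. When $\sum_\ell\beta_\ell[i]\ge0$, we split this sum into nonnegative terms. When it is negative, (3.13) shows that the weight of type 4 is positive for large $k$. Some scenario $\ell_0$ then has $s_{\ell_0}^k[i]>0$, and hence $u_{\ell_0}^k[i]=0$, for infinitely many $k$. By (3.13), $\gamma_{\ell_0}[i]=0$, and we assign the whole sum to $\beta_{\ell_0}[i]$. This proves M-stationarity.

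From now on let $f$ be convex, so that $\sigma_k\ge0$. We show that (3.12) is impossible. By (3.4) and the convexity of the $G_j$,

$$D_k=-\sum_j\mu_j^*\nabla G_j(X^*)^T\Delta X\ge-\sum_j\mu_j^*G_j(X^k)_+.$$

In the last sum, types 1 and 2 contribute nothing, and type 3 contributes $O(\epsilon_kT_k)$. We estimate the other terms by (3.2) and (3.13).

- Let $G_j=y[i]$ with $i\in\mathcal J$. If $s_\ell^*[i]>0$ for some $\ell$, the term is $O(\epsilon_kT_k)$. Otherwise $(\ell,i)\in\mathcal I^*$ for all $\ell$, and the term is at most $(1+o(1))\sum_\ell p_\ell\tau_\ell^ky^k[i]s_\ell^k[i]_+$.
- Let $G_j=s_\ell[i]$ with $i\notin\mathcal J$. If $y^*[i]>0$, the term is $O(\epsilon_kT_k)$. Otherwise $(\ell,i)\in\mathcal I^*$, and the term is at most $(1+o(1))p_\ell\tau_\ell^ky^k[i]s_\ell^k[i]_+$.

Each summand of $\Pi_k$ occurs here at most once. Since $\Pi_k=O(\epsilon_kT_k^2)$ and $T_k\to\infty$,

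$$D_k\ge-(1+o(1))\Pi_k-O(\epsilon_kT_k)=-\Pi_k-o(\epsilon_kT_k^2).$$

When this is combined with (3.6), the terms $\Pi_k$ cancel and we obtain $|\lambda^k|^2=o(T_k^2)$. This contradicts $T_k=1+|\lambda^k|\to\infty$. Hence (a) implies (b).

Now assume (b), and return to the whole sequence converging to $v^*$. By Lemma 2.2, $\bar\lambda$ exists. From (3.6) and (3.7),

$$|\lambda^k|^2\le\langle\bar\lambda,\lambda^k\rangle+o(T_k^2).$$

Therefore $\{\lambda^k\}$ is bounded and $\limsup|\lambda^k|\le|\bar\lambda|$. Its accumulation points lie in $\mathcal M^*$ by Theorem 3.1(ii), so they all equal $\bar\lambda$. This proves (c). The implications (c)$\Rightarrow$(d)$\Rightarrow$(a) are immediate.

Finally, convexity gives $D_k\le\Phi(X^k)-\Phi(X^*)\le D_k+\sigma_k$. By (3.6), (3.7) and (c), the middle term equals $-\epsilon_k|\bar\lambda|^2+o(\epsilon_k)$. By (2.7), the left-hand side of (3.11) is $\Phi(X^k)+\frac{\epsilon_k}2|\lambda^k|^2$, and (3.11) follows. ∎

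The selection of the least-norm multiplier by quadratic penalties is known for convex programs [3]. Statement (c) extends it to stationary points of the nonconvex problems (2.5).

The equivalence of (a) and (d) means that there is a gap in the possible sizes of $t$. Along a continuous path, one observation therefore decides the outcome.

**Corollary 3.1** *Let $f$ and the ordinary constraints be convex, let $\nabla g$ be locally Lipschitz, and let the error bound hold at every point of $\mathcal X$. For each bounded set $V$ there are $\bar\epsilon,C,\alpha>0$ such that every stationary point of (2.5) in $V$ with $\epsilon\le\bar\epsilon$ satisfies exactly one of*

$$\|t\|\le C,\qquad\|t\|\ge\alpha\epsilon^{-1/3}.$$

*Let $v(\epsilon)\in V$, $0<\epsilon\le\bar\epsilon$, be a continuous path of stationary points. If $\|t\|<\alpha\epsilon^{-1/3}$ for a single value of $\epsilon$, then every accumulation point of the path as $\epsilon\downarrow0$ is S-stationary.*

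*Proof:* If no such constants existed, there would be stationary points in $V$ with $\epsilon_k\downarrow0$, $\|t^k\|\to\infty$ and $\epsilon_k^{1/3}\|t^k\|\to0$. A convergent subsequence would contradict Theorem 3.2. Decrease $\bar\epsilon$ so that $\alpha\bar\epsilon^{-1/3}>C$. The two alternatives then exclude each other, and by the continuity of $t$ the same one holds along the whole path. ∎

For affine constraints, the growth condition can be replaced by a property of the limit alone. We say that a feasible point $v^*$ *has a negative pair* if there are multipliers satisfying (2.1)–(2.3) and indices $\ell,i$ such that

$$y^*[i]=s_1^*[i]=\cdots=s_L^*[i]=0,\qquad\beta_1[i]+\cdots+\beta_L[i]<0,\qquad\gamma_\ell[i]<0.$$

**Theorem 3.3** *Let $g$ and $h$ be affine and let $v^*$ be feasible. Then $\|t^k\|=O(\epsilon_k^{-1/3})$. If $v^*$ has no negative pair, then $\|t^k\|=o(\epsilon_k^{-1/3})$. In this case $v^*$ is M-stationary, and it is S-stationary when $f$ is convex.*

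*Proof:* The last sentence follows from the preceding ones by Theorem 3.2. Suppose that $\limsup\epsilon_kT_k^3>0$, and pass to a subsequence that realizes this upper limit. We must show that it is finite and that $v^*$ has a negative pair.

We have $T_k\to\infty$, and $\theta_k=(\epsilon_kT_k)^{1/2}\to0$ by Theorem 3.1(i). Pass to a subsequence on which the zero patterns of $g(v^k)$ and $z_\ell^k$ are constant, and on which each ratio $y^k[i]/\theta_k$ and $|s_\ell^k[i]|/\theta_k$ is bounded or tends to infinity. Call the corresponding function $y[i]$ or $s_\ell[i]$ *small* in the first case and *large* in the second. Small functions vanish at $X^*$. By (3.2), $y[i]$ and $s_\ell[i]$ are never both large, and a large $s_\ell[i]$ is eventually positive.

Consider the linear system

$$\nabla G^Te=G(X^k),\tag{3.14}$$

where $G$ ranges over the small functions, the components of $h$, and the components of $g$ and $z_\ell$ that vanish at $X^k$. Its matrix does not depend on $k$, its right-hand side is $O(\theta_k)$, and $X^k-X^*$ is a solution. Hence its least-norm solution satisfies $e^k=O(\theta_k)$.

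Multiply the first relation in (3.3) by $e^k$. Types 1 and 2 contribute zero by complementarity, and type 3 contributes $\epsilon_k\sum_\ell p_\ell\|u_\ell^k\|^2$. Types 4 and 5 contribute, for each $(\ell,i)$, the factor $p_\ell\tau_\ell^k$ times

$$s_\ell^k[i]_+\nabla y[i]^Te^k+y^k[i]\nabla s_\ell[i]^Te^k\ \ge\ y^k[i]s_\ell^k[i]-o(\theta_k^2).$$

To verify this inequality, suppose first that $s_\ell[i]$ is small. The second term then equals $y^k[i]s_\ell^k[i]$, while the first is nonnegative if $y[i]$ is small and is $o(\theta_k^2)$ if $y[i]$ is large. If $s_\ell[i]$ is large, the first term equals $y^k[i]s_\ell^k[i]$ and the second is $o(\theta_k^2)$.

Since $\tau_\ell^k(y^k)^Ts_\ell^k=\epsilon_k(\tau_\ell^k)^2$, summation gives

$$-\nabla\Phi(X^k)^Te^k\ge\epsilon_k|\lambda^k|^2-o(\epsilon_kT_k^2)=(1-o(1))T_k\theta_k^2.\tag{3.15}$$

The left-hand side is $O(\theta_k)$. Hence $T_k\theta_k=(\epsilon_kT_k^3)^{1/2}$ is bounded, which proves the first assertion. In particular, $T_k\asymp1/\theta_k$ and $\epsilon_kT_k^2\asymp\theta_k$.

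Now pass to a subsequence on which each weight $\mu_j^k$ either tends to zero or stays above some $\zeta>0$, and retain only the functions of the second kind. By (3.2) and (3.3), retained functions of types 3–5 are $O(\theta_k)$ at $X^k$, and those of types 1 and 2 vanish there. Thus every retained function vanishes at $X^*$ and satisfies (3.14).

The set of combinations $\sum\mu_j\nabla G_j$ of the retained functions with all $\mu_j\ge\zeta$ is closed. By (3.3), it contains $-\nabla\Phi(X^*)$. So (3.4) holds for some $\mu^*$ that is positive exactly on the retained functions. Multiplying (3.4) by $e^k$ and using (3.15), we obtain

$$\liminf_{k\to\infty}\ \theta_k^{-1}\sum_j\mu_j^*G_j(X^k)>0.$$

Along a subsequence, some retained function is therefore positive and of exact order $\theta_k$ at $X^k$. It must be of type 4 or 5. Its weight is at least $\zeta$, while $\tau_\ell^k=O(1/\theta_k)$ and $y^k[i]s_\ell^k[i]_+=O(\theta_k^2)$ for all $\ell,i$. In either case, along a further subsequence there is a pair $(\ell,i)$ with

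$$y^k[i]\asymp\theta_k,\qquad s_\ell^k[i]\asymp\theta_k,\qquad\tau_\ell^k\asymp1/\theta_k.$$

Consequently both $y[i]$ and $s_\ell[i]$ are retained, whereas $-y[i]$ and $-s_\ell[i]$ have weight zero. By (3.5), $\gamma_\ell[i]<0$ and $\beta_1[i]+\cdots+\beta_L[i]<0$. By (3.2), $s_1^*[i]=\cdots=s_L^*[i]=0$. Thus $v^*$ has a negative pair. ∎

Theorems 3.1–3.3 together give the following classification.

**Corollary 3.2** *Let $f$ be convex and let $g,h$ be affine. Then exactly one of the following holds:*

*(i) $\{t^k\}$ is bounded, and $v^*$ is feasible and S-stationary.*

*(ii) $\|t^k\|\asymp\epsilon_k^{-1/3}$, and $v^*$ is feasible, is not S-stationary, and has a negative pair.*

*(iii) $\|t^k\|\asymp\epsilon_k^{-1}$, and $v^*$ is infeasible.*

We close this section with examples showing that the assumptions of Theorem 3.2 are sharp. In both, $n=m=L=1$, $d=1$, and the stationary points are exact.

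**Example 3.1** Let $w_1(v)=x$, with no constraints $g$ and $h$. For $x,y>0$ we have $u=z=0$ and $\tau=xy/\epsilon$. Take $f=-y-\psi(x)$, where $\psi'(x)>0$ for small $x>0$. Every such $x$ gives a stationary point of (2.5), with

$$y=x\psi'(x),\qquad\tau=1/x,\qquad\epsilon=x^3\psi'(x).$$

As $x\downarrow0$, these points tend to the origin. There (2.1) forces $\beta=-1$ and $\gamma=-\psi'(0)$, so the origin is not S-stationary.

For $\psi(x)=x$, all data are linear, $\tau=\epsilon^{-1/3}$, and the origin is not even M-stationary. Thus $o(\epsilon_k^{-1/3})$ cannot be replaced by $O(\epsilon_k^{-1/3})$.

If $\psi'(0)=0$, then $\epsilon\tau^3=\psi'(x)\to0$, so part (II) fails without convexity of $f$. The growth of $\tau$ can be made as slow as desired by taking $\psi'$ small enough. For instance, $\psi'(x)=e^{-1/x}$ gives $\tau\le\log(1/\epsilon)$.

In fact, every nonconvex $C^1$ function $\varphi$ of one variable takes this form $-\psi$ after a shift and the addition of a linear term. Choose $x_1<x_2$ with $\varphi'(x_1)>\varphi'(x_2)$, and move the origin to the last point of $[x_1,x_2]$ at which $\varphi'$ equals $\varphi'(x_1)$.

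Finally, minimizing $x_0-y$ subject to $-\psi(x)-x_0\le0$, with an extra variable $x_0$ and $\psi(x)=x^2/2$, shows that part (II) also fails without convexity of $g$.

**Example 3.2** Let $\omega$ be any modulus, and take

$$w_1(v)=1,\qquad f=-x,\qquad g(x,y)=\int_0^{|x|}\omega(\rho)\,d\rho-y.$$

The data are convex, and both (3.1) and the MFCQ hold. Every $x>0$ gives a stationary point of (2.5), with

$$y=\int_0^x\omega(\rho)\,d\rho,\qquad\tau=a=1/\omega(x),\qquad\epsilon=y\,\omega(x).$$

Here $\epsilon\tau^2\le x$, so $\tau\,\omega(\epsilon\tau^2)\le1$. The limit as $x\downarrow0$ is the origin, which is feasible. The $x$-component of (2.1) there reads $-1=0$, so the origin is not weakly stationary. Hence, for every modulus, it is not enough that the quantity in (3.10) be bounded.

## 4 Conclusions

We have examined the boundedness assumption in the convergence theorem of Lin and Fukushima [11]. For convex data satisfying a local error bound, it can be replaced by the growth condition (3.10), which is necessary and sufficient for S-stationarity and implies convergence to the least-norm multiplier. With convex constraints and an arbitrary objective, the same condition gives M-stationarity. With a convex objective and affine constraints, every feasible limit without a negative pair is S-stationary. The threshold is exact for every modulus of continuity, and without convexity no unbounded growth rate suffices for S-stationarity.

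## References

[1] R. Andreani, J.M. Martínez and B.F. Svaiter, A new sequential optimality condition for constrained optimization and algorithmic consequences, *SIAM Journal on Optimization* 20 (2010) 3533-3554.

[2] R. Andreani, L.D. Secchin and P.J.S. Silva, Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 28 (2018) 2574-2600.

[3] D.P. Bertsekas, A.E. Ozdaglar and P. Tseng, Enhanced Fritz John conditions for convex programming, *SIAM Journal on Optimization* 16 (2006) 766-797.

[4] E.G. Birgin and J.M. Martínez, Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404 (2026).

[5] J.M. Danskin, The theory of max-min, with applications, *SIAM Journal on Applied Mathematics* 14 (1966) 641-664.

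[6] G. Glaeser, Racine carrée d'une fonction différentiable, *Annales de l'Institut Fourier* 13 (1963) 203-210.

[7] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49 (1952) 263-265.

[8] X.M. Hu and D. Ralph, Convergence of a penalty method for mathematical programming with complementarity constraints, *Journal of Optimization Theory and Applications* 123 (2004) 365-390.

[9] A.F. Izmailov, M.V. Solodov and E.I. Uskov, Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, *SIAM Journal on Optimization* 22 (2012) 1579-1606.

[10] G.H. Lin and M. Fukushima, A class of stochastic mathematical programs with complementarity constraints: Reformulations and algorithms, *Journal of Industrial and Management Optimization* 1 (2005) 99-122.

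[11] G.H. Lin and M. Fukushima, Regularization method for stochastic mathematical programs with complementarity constraints, *ESAIM: Control, Optimisation and Calculus of Variations* 11 (2005) 252-265. Numbered statements refer to Technical Report 2003-012, Department of Applied Mathematics and Physics, Kyoto University (2003).

[12] Z.Q. Luo, J.S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, Cambridge (1996).

[13] A. Nurkanović and S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835 (2025).

[14] L. Qi and Z. Wei, On the constant positive linear dependence condition and its application to SQP methods, *SIAM Journal on Optimization* 10 (2000) 963-981.

[15] S.M. Robinson, Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems, *SIAM Journal on Numerical Analysis* 13 (1976) 497-513.

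[16] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity, *Mathematics of Operations Research* 25 (2000) 1-22.

[17] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM Journal on Optimization* 11 (2001) 918-936.
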